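# The Price of the Approximation Factor in Online Distributional Prediction Under Drift and Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahla, Chanda and Ramakrishnan (2026) predict a drifting, corrupted stream with mixtures of translates of a known kernel. Their Wasserstein regret bound grows with the dimension, assumes a stable cluster geometry, and pays for the approximation error of a $k$-means oracle. We determine what can be guaranteed when the first two restrictions are removed and the oracle is replaced by the best mixture.

Allow the regret to be $\alpha$ times the best cumulative approximation error plus a dimension-free remainder. Let $L=\lfloor\alpha/2\rfloor$, and let the number of components be a sufficiently large constant. Up to a factor of order $\log T$, the smallest possible remainder is
$$
T^{\frac{L+2}{2L+2}}+T\,(A/T)^{\frac{L}{6L+4}}+\delta\Lambda .
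$$
Here $A$ bounds the squared-Wasserstein drift, and at most $\Lambda$ observations are displaced, each by at most $\delta$. The minimax exponent is therefore a step function of $\alpha$ that jumps at every positive even integer. Without drift or corruption, the remainder is linear for $\alpha<2$, of order $T^{3/4}$ for $2\le\alpha<4$, of order $T^{2/3}$ for $4\le\alpha<6$, and so on. No constant factor permits the parametric rate, but a logarithmic factor does. The lower bound uses kernels built from error-correcting codes.

## 1 Introduction

A predictor restricted to a structured family of laws incurs an approximation error and a tracking error. A regret bound states how much of the first is paid and how fast the second grows. For translated-kernel mixtures in high dimension, we show that these two quantities are tied by an exact trade-off.

Our starting point is the restarted quasi-Bayesian predictor of Mahla et al. (2026). Its cumulative $W_1$ error is at most an approximation term $A_T^{\mathrm{app}}$ plus a tracking term. The tracking term involves a complexity of order $kd$ and requires quadratic growth of the clustering risk. With drift $A=T^a$, balancing the terms of their proof gives at best $T^{1-(1-a)/12}$.

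The term $A_T^{\mathrm{app}}$ is the error of the mixture placed at the optimal $k$-means centers. It can be linear even when the stream belongs to the predictive family. For example, take the uniform kernel on $[-1,1]$ with equally weighted centers $\pm\frac12$. The two Voronoi cells have means $\pm\frac58$, so the $2$-means oracle does not reproduce the law.

It is natural to ask for a guarantee against the *best* mixture, with no stability assumption. Since the data are bounded in norm, one can also ask for no dependence on dimension, as in mean estimation. We characterize the guarantees of this form.

**Contributions.**

- For every approximation factor $\alpha$, we construct kernels and streams that force a remainder polynomially larger than the parametric one (Theorem 1).
- We show that a single predictor, given no drift or corruption budget, matches all these lower bounds at once (Theorem 2).
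- For streams inside the family, we obtain regret $O\big(k\log^3T\,(\sqrt T+T^{5/6}A^{1/6}+\delta\Lambda)\big)$ for every bounded kernel in every dimension (Corollary 4).

## 2 Related Work

**Prediction under drift and corruption.** Mahla et al. (2026) build on the clustering quasi-posterior of Li et al. (2018). Mazzetto and Upfal (2023) find minimax rates for discrete and smooth densities under drift. Keehan et al. (2025) and Kim (2026) study time-weighted estimators in Wasserstein distance. Sankararaman and Narayanaswamy (2023) track a parameter under drift and corruption. Our question is how the rate depends on the coefficient of the approximation error.

**Approximation factors.** For a finite class in total variation, Yatracos (1985) attains factor $3$. Bousquet et al. (2019) attain factor $2$ through minimax duality, and their adaptive methods extend to integral probability metrics. Chan et al. (2014) show that factors below $2$ are impossible. The case $L=0$ of our lower bound is a Wasserstein version of their comparison between a well-specified null and a random alternative.

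Bousquet et al. (2021) attain factor $2$ with nearly the sample size that Yatracos needs for factor $3$. In that worst-case problem, then, raising the factor beyond $2$ does not improve the exponent. Aamand et al. (2025) study trade-offs with running time. We know of no earlier estimation problem whose exponent has been shown to jump at infinitely many approximation factors.

**High-dimensional mixtures.** Doss et al. (2023) give sharp rates for well-specified Gaussian location mixtures, using principal components and moment tensors. We allow arbitrary bounded kernels and misspecification, and we measure error on the observed law.

**Tools.** The lower bound uses Gilbert–Varshamov codes, Construction A lattices (Conway and Sloane, 1999), and the second-moment method (Ingster and Suslina, 2003). The upper bound uses the information bound for Bayes predictors (Yang and Barron, 1999) and a trace argument of Hsu et al. (2012). Windows that occur only in the analysis of a Bayes learner also appear in Guha (2026).

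## 3 Problem Setup and Preliminaries

### 3.1 Sequential Prediction

Let $\mathbb B_r$ be the closed Euclidean ball of radius $r$ about the origin of $\mathbb R^d$, and let $T\ge2$. An *environment* has a filtration $(\mathcal F_t)$, where $\mathcal F_0$ may contain private randomness. The law $p_t^*$ is $\mathcal F_{t-1}$-measurable, and $x_t\mid\mathcal F_{t-1}\sim p_t^*$. The clean sample $x_t$ and the observation $\tilde x_t$ are $\mathcal F_t$-measurable and lie in $\mathbb B_2$.

The environment has budgets $A\in[0,T]$, $\Lambda\in\{0,\dots,T\}$ and $\delta\in[0,1]$ if, almost surely,
$$
\sum_{t=2}^TW_2^2(p_{t-1}^*,p_t^*)\le A,\qquad
\#\{t:\tilde x_t\ne x_t\}\le\Lambda,\qquad
\|\tilde x_t-x_t\|\le\delta .
$$
A *predictor* maps $\tilde x_1,\dots,\tilde x_{t-1}$ to an arbitrary law $\hat p_t$. Its regret is
$$
\mathcal W_T=\sum_{t=1}^TW_1(\hat p_t,p_t^*).
$$
We take predictors to be deterministic. Our hard environments do not react to predictions, so convexity of $W_1$ extends the lower bounds to randomized predictors.

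### 3.2 Predictive Family and Benchmark

The kernel $K$ is a known probability law on $\mathbb B_1$. A configuration $\mathbf c=(w_i,c_i)_{i\le k}$ consists of probability weights and centers in $\mathbb B_1$. It induces the law
$$
p_{\mathbf c}=\sum_{i=1}^kw_i\,\mathrm{Law}(Z+c_i),\qquad Z\sim K .
$$
The *equal-weight family* requires all nonzero weights to be equal. It is the predictive family of Mahla et al., whose translated-kernel representation of the true law allows general weights. Define
$$
\mathrm{opt}_k(p)=\min_{\mathbf c}W_1(p_{\mathbf c},p),\qquad
\mathrm{OPT}_k=\sum_{t=1}^T\mathrm{opt}_k(p_t^*).
$$
In either family, $\mathrm{OPT}_k\le A_T^{\mathrm{app}}$ whenever the oracle uses at most $k$ admissible centers.

The best dimension-free remainder at factor $\alpha$ is
$$
\mathfrak R_{\alpha,k}
=\sup_{d,K}\ \inf_{\text{predictor}}\ \sup_{\text{environment}}\
\mathbb E\big[\mathcal W_T-\alpha\,\mathrm{OPT}_k\big],
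$$
where environments have budgets $(A,\Lambda,\delta)$. For an integer $L\ge0$, put
$$
\theta=\theta_L=\frac{L}{2L+2},\qquad
\Phi_L=T^{1-\theta}+T(A/T)^{\frac{\theta}{2+2\theta}}+\delta\Lambda ,
$$
with $0^0=1$. This is the expression in the abstract.

## 4 Hard Streams and the Matching Predictor

This section describes the two constructions informally. Appendix A gives the definitions and proofs.

### 4.1 Hard Streams

The hard laws live on many parallel unit segments, each carrying a tag. We perturb a nearly well-specified law by moving mass along the segments. The flux is a small amplitude $\rho$ times
$$
\Psi=\sum_{j=0}^{L}U_j\,(o_j-o_{j+1})
=\Big(U_0+\sum_{j=1}^{L}o_j\,(U_j-U_{j-1})\Big)-o_{L+1}U_L. \tag{1}
$$
Here $o_j$ is the normalized indicator of a rare, secret set of tags, with $o_0=1$. The function $U_j$ is a normalized train of narrow bumps at scale $R^{-j}$. The $2L+2$ products in (1) each have mass about one and barely cancel. The perturbation therefore has size about $(2L+2)\rho$.

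The first form of (1) shows that the perturbation is hard to detect. Its $j$-th term has mean zero over a secret with entropy of order $R^{2j+2}$. One observation reveals information of order $\rho^2R^{2j}$ about that secret.

The second form shows that the perturbed law is within about $\rho$ of a mixture. The flux $U_0$ comes from a translation. Each flux $o_j(U_j-U_{j-1})$ comes from a few centers whose positions encode the secrets. Only the last term of (1) is left unexplained.

Taking $\rho\asymp R^{-L}$ hides the perturbation from $n\asymp R^{2L+2}$ observations. This gives $\rho\asymp n^{-\theta}$.

### 4.2 Predictor

Against a known random environment, we predict the conditional law of the next observation. A minimax argument then gives one predictor for all environments.

The analysis divides the principal directions of the data into $L$ groups. Later groups contain more directions, but the data are thinner along them. For every group after the first, we subtract a $2$-Lipschitz function from a Kantorovich potential. This leaves the potential's expected value on the mixture unchanged and makes its dependence on the thin directions small. The corrected potential is $(2L-1)$-Lipschitz, and one triangle inequality gives the factor $2L$.

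## 5 Theoretical Guarantees

### 5.1 Total Regret

**Theorem 1 (Lower bound).** *Let $L\ge0$ be an integer and let $0\le\alpha<2L+2$. There are $k_0$ and $c>0$, depending only on $\alpha$ and $L$, such that for all $k\ge k_0$ and all $T,A,\Lambda,\delta$,*
$$
\mathfrak R_{\alpha,k}\ge c\,\Phi_L .
$$
*Dimension $O(T)$ suffices. One may take $k_0=\max\{1,Q+\dots+Q^L\}$ for any odd prime $Q$ with $(2L+2)(1-2/Q)>\alpha$.*

*For $L\le1$, the bound also holds for the equal-weight family. For $L=0$, one center and dimension $O(\log T)$ suffice. For $L=1$ and $\alpha=2$, three centers suffice.*

**Theorem 2 (Upper bound).** *There is a universal constant $C$ with the following property. For all $d,K,k,T$, there is a predictor such that, for all budgets, all environments with those budgets, and all integers $L\ge1$,*
$$
\mathbb E\,\mathcal W_T\le 2L\;\mathbb E\,\mathrm{OPT}_k+CL^2k\,(\log T)\,\Phi_L .
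$$
*The same statement holds for the equal-weight family.*

### 5.2 Regimes and Comparison

**Corollary 3 (Minimax exponents).** *Fix $\alpha\ge1$, let $L=\lfloor\alpha/2\rfloor$, and fix $k\ge k_0$. Then, with constants depending only on $\alpha$ and $k$,*
$$
c\,\Phi_L\le\mathfrak R_{\alpha,k}\le C\,(\log T)\,\Phi_L .
$$
*For estimation from $n$ i.i.d. samples, the corresponding minimax value of $\mathbb EW_1(\hat p,p)-\alpha\,\mathrm{opt}_k(p)$ is $n^{-L/(2L+2)}$, up to a factor of order $\log n$.*

Without corruption, the first steps are as follows, up to logarithms.

| Factor | Remainder for $A=0$ | Remainder for $A=T^a$, $0\le a\le1$ |
|---|---|---|
| $1\le\alpha<2$ | $T$ | $T$ |
| $2\le\alpha<4$ | $T^{3/4}$ | $T^{1-(1-a)/10}$ |
| $4\le\alpha<6$ | $T^{2/3}$ | $T^{1-(1-a)/8}$ |
| $6\le\alpha<8$ | $T^{5/8}$ | $T^{1-3(1-a)/22}$ |

The first row already holds in dimension $O(\log T)$. So the coefficient $1$ of Mahla et al. cannot be transferred to the best mixture for general streams, even with a sublinear power of $T$ multiplied by a polynomial in $d$. At coefficient $2$, the saving $(1-a)/12$ in their exponent improves to $(1-a)/10$, without quadratic growth or dependence on $d$. For $k\ge3$, no dimension-free bound improves it further.

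**Corollary 4 (Logarithmic factor).** *The predictor of Theorem 2 satisfies*
$$
\mathbb E\,\mathcal W_T\le2\lceil\log T\rceil\,\mathbb E\,\mathrm{OPT}_k
+Ck\log^3T\,\big(\sqrt T+T^{5/6}A^{1/6}+\delta\Lambda\big).
$$

For well-specified streams the first term vanishes. The slower exponents in the table are thus caused entirely by requiring a constant approximation factor.

## 6 Discussion and Conclusion

For translated-kernel mixtures, raising the approximation factor by two buys a polynomial improvement in the dimension-free rate. Raising it within an interval $[2L,2L+2)$ does not change the exponent. The effect is already present for i.i.d. data. Drift turns each static exponent into a tracking exponent, and corruption adds a term that depends only on its global budget.

**Limitations.** The predictor is obtained nonconstructively, need not output a mixture, and is analyzed in expectation. We do not claim that the quasi-Bayesian update attains these rates. The lower bound is for worst-case kernels, and its streams are not required to satisfy quadratic growth. For $L\ge2$ it uses unequal weights and a number of centers that grows with $L$. The sharp dependence on $k$, and the higher steps for equal weights, remain open.

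## Appendix A. Proofs of the Main Results

### A.1 Proof Organization and Notation

Sections A.2 and A.3 construct the hard family. Sections A.4 and A.5 analyze the Bayes predictor. Section A.6 proves the theorems and corollaries.

Write $\langle f,P\rangle=\int f\,dP$. For a signed measure $M$ of total mass zero, let $\|M\|_*$ be the supremum of $\langle f,M\rangle$ over $1$-Lipschitz $f$. Kantorovich–Rubinstein duality gives $W_1(P,P')=\|P-P'\|_*$.

We use two further classical results.

- *Golden–Thompson:* $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ for symmetric matrices $M,N$.
- *Minimax theorem* (Sion, 1958): minimum and maximum commute for a continuous convex–concave function on a product of compact convex sets.

### A.2 Storing a Message in a Translation

Fix an odd prime $Q$. For each $m\ge1$, there is a linear map $\mathbb F_Q^m\to\mathbb F_Q^{5m}$ under which every nonzero vector has an image with at least $m$ nonzero coordinates. Indeed, a uniformly random linear map fails with probability at most
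$$
Q^m\binom{5m}{m}Q^{-4m}\le(5e/27)^m<1 .
$$
Let $\mathrm{enc}(v)\in\mathbb Z^{5m}$ be the lift of the image of $v$ with coordinates in $(-Q/2,Q/2)$. This map is odd. Its values have norm at most $2Q\sqrt m$ and pairwise distances at least $\sqrt m$.

**Lemma A.1 (Lattice register).** *Let $\tau>0$ and $\epsilon\in(0,1)$. There are a lattice $\Gamma\subset\mathbb R^{5m}$, a homomorphism $\mathrm{dec}:\Gamma\to\mathbb F_Q^m$, an odd map $b:\mathbb F_Q^m\to\Gamma$, and a law $\lambda$ on $\Gamma$ such that:*

1. *$\mathrm{dec}(b(v))=v$ and $\|b(v)\|\le2Q\tau$.*
2. *$\|y-y'\|\ge\tau$ whenever $\mathrm{dec}(y)\ne\mathrm{dec}(y')$.*
3. *Under $\lambda$, $\mathrm{dec}(y)$ is uniform and $\|y\|\le12Q\tau\sqrt m/\epsilon$.*
4. *$\sum_y|\lambda(y+b(v))-\lambda(y)|\le2\epsilon$ for every $v$.*

*Proof.* Let $\Gamma$ consist of the points
$$
y=\tau m^{-1/2}\big(\mathrm{enc}(v)+Q\zeta\big),\qquad v\in\mathbb F_Q^m,\ \zeta\in\mathbb Z^{5m}.
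$$
Set $\mathrm{dec}(y)=v$ and $b(v)=\tau m^{-1/2}\mathrm{enc}(v)$. Items 1 and 2 follow from the properties of the code.

Let $M=\lceil4\sqrt m/\epsilon\rceil$. Under $\lambda$, take $v$ uniform. Independently, give $\zeta$ i.i.d. coordinates with mass function $p(i)\propto(M-|i|)_+^2$. Then $\|y\|\le\sqrt5\,\tau QM$, which gives item 3.

The normalizing sum of $p$ is at least $2M^3/3$, so
$$
\sum_i\big(\sqrt{p(i)}-\sqrt{p(i+1)}\big)^2\le3/M^2 .
$$
Adding $b(v)$ permutes the messages. Given the message, it shifts $\zeta$ by a vector in $\{0,\pm1\}^{5m}$. By subadditivity, the squared Hellinger distance caused by this shift is at most $15m/M^2\le\epsilon^2$. The $\ell_1$ distance is at most twice the Hellinger distance, which proves item 4. ∎

### A.3 The Hard Family

Fix $L\ge0$, small numbers $\gamma,\eta>0$, and a power $R\ge Q$ of $Q$. In the construction and in Lemmas A.2–A.5, $C$ and $O(\cdot)$ depend only on $L,Q,\gamma$. We rescale space into the unit ball at the end.

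**Base law.** Let $\Omega_j=\mathbb F_Q^{R^{2j}}$ and $S_j=\Omega_0\oplus\dots\oplus\Omega_j$, so that $\dim S_j\le2R^{2j}$. Let $\pi$ be the product law of the following coordinates.

- A *tag* $\omega$ is uniform in $S_{L+1}$ subject to its $\Omega_0$-coordinate being $1$. It is placed at $\mathrm{enc}(\omega)/(\eta\sqrt{\dim S_{L+1}})$, so distinct tags are at least $1/\eta$ apart.
- For $1\le j\le L$, a *register* $y_j\sim\lambda_j$ is given by Lemma A.1, with message space $S_j$, $\tau_j=R^{-j}/\eta$ and $\epsilon=\eta^3$.
- A *position* $x$ is uniform on $[0,1]$.

The ambient dimension is $O(R^{2L+2})$. The support has radius $O(\eta^{-4})$, uniformly in $R$.

Define the *phases* $g_j=\omega\cdot\mathrm{dec}_j(y_j)\in\mathbb F_Q$. Given $\omega$, they are independent and uniform. Hence $\omega,g_1,\dots,g_L,x$ are independent under $\pi$. Adding $b_j(v)$ to $y_j$ adds $\omega\cdot v$ to $g_j$.

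For a function $J$ that is smooth in $x$ and vanishes at $x=0$ and $x=1$, write $[J]=-(\partial_xJ)\,\pi$. Integration by parts gives
$$
\langle f,[J]\rangle=\int J\,\partial_xf\,d\pi,\qquad
\|[J]\|_*\le\|J\|_{L^1(\pi)} . \tag{A.1}
$$

**Kernel.** Mollify the $1$-periodic extension of $Q\mathbf 1_{[0,1/Q)}$ to obtain a smooth function $u$ within $\gamma$ of it in $L^1[0,1]$. Then $0\le u\le Q$ and $Q^{-1}\sum_{g\in\mathbb F_Q}u(\cdot-g/Q)=1$. Choose a smooth $\phi:[0,1]\to[0,1]$ that vanishes at both endpoints and has $\int\phi\ge1-\gamma$. For $0\le j\le L$, put
$$
U_j=\phi(x)\prod_{i=1}^ju(R^ix-g_i/Q).
$$
Let $\mathcal A_j$ denote averaging over $g_j$. Then $\mathcal A_jU_j=U_{j-1}$, $|U_j|\le C$ and $|\partial_xU_j|\le CR^j$. Define
$$
F=\eta\sum_{j=1}^LR^{-j}(U_j-U_{j-1}),\qquad K=\pi+[F].
$$
The terms of $F$ with index below $j$ do not involve $g_j$. Therefore
$$
G_j:=F-\mathcal A_jF=\eta R^{-j}(U_j-U_{j-1})+O(\eta R^{-j-1}). \tag{A.2}
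$$

**Null and alternatives.** For $L\ge1$, set
$$
\rho=\frac{\eta}{\sum_{j=1}^L(QR)^j},\qquad w_j=\frac{\rho\,(QR)^j}{\eta},
$$
so that $\sum_jw_j=1$. For $L=0$, set $\rho=\eta$. In both cases, $\frac12\eta(QR)^{-L}\le\rho\le\eta R^{-L}$.

Draw independent uniform *secrets* $\beta_j\in\Omega_j\setminus\{0\}$ for $1\le j\le L+1$. Put
$$
B_j=\mathrm{span}(\beta_1,\dots,\beta_j),\qquad
o_j=Q^j\mathbf 1\{\omega\perp B_j\},\qquad o_0=1 .
$$
With $\Psi$ as in (1), define
$$
P_0=\pi+\sum_{j=1}^Lw_j[\mathcal A_jF],\qquad
P_{\beta,s}=P_0+s\rho\,[\Psi]\quad(0\le s\le1),\qquad P_\beta=P_{\beta,1}.
$$
These measures and $K$ have densities $1+O(\eta)$ with respect to $\pi$. Take $\eta$ small enough that all the densities lie in $[\frac12,\frac32]$.

**Lemma A.2 (Averaging translates).** *Let $1\le j\le L$ and let $B$ be a subspace of $S_j$. Let $K_{j,B}$ be the average, over $v\in B$, of the translates of $K$ by $b_j(v)$ in register $j$. Then*
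$$
\big\|K_{j,B}-\pi-[\mathcal A_jF+\mathbf 1\{\omega\perp B\}G_j]\big\|_*\le C\eta^2R^{-j}.
$$

*Proof.* Write $K=K'+[G_j]$ with $K'=\pi+[\mathcal A_jF]$. Under $K'$, register $j$ has law $\lambda_j$ and is independent of the other coordinates. For $b=b_j(v)$ and a $1$-Lipschitz function $f$ of that register,
$$
\sum_y\lambda_j(y)\big(f(y+b)+f(y-b)-2f(y)\big)
=\sum_y\big(\lambda_j(y)-\lambda_j(y+b)\big)\big(f(y+b)-f(y)\big)\le2\epsilon\|b\| .
$$
Pairing $v$ with $-v$ shows that the averaging moves $K'$ by at most $2Q\epsilon\tau_j=2Q\eta^2R^{-j}$.

Translating $[G_j]$ replaces $g_j$ by $g_j-\omega\cdot v$ inside $G_j$. It also replaces $\lambda_j(y_j)$ by $\lambda_j(y_j-b)$. By integration by parts in $x$, undoing the second replacement costs at most $2\epsilon\|G_j\|_\infty\le C\eta^2R^{-j}$.

Finally, average the first replacement over $v\in B$. The result is $G_j$ if $\omega\perp B$, and is $\mathcal A_jG_j=0$ otherwise. ∎

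**Lemma A.3 (Approximation).** *Let $k_0=\max\{1,Q+\dots+Q^L\}$. There are mixtures of at most $k_0$ translates of $K$ within $C\eta\rho$ of $P_0$ and within $(1+\gamma+C\eta+C/R)\rho$ of $P_\beta$, respectively. Their centers have norm $O(1/\eta)$, and their weights are equal if $L\le1$.*

*Proof.* Suppose first that $L\ge1$. After weighting by $w_j$, the errors in Lemma A.2 sum to at most $C\eta\rho$. No tag is orthogonal to $\Omega_0$, so $\sum_jw_jK_{j,\Omega_0}$ approximates $P_0$ as claimed.

Similarly, $\sum_jw_jK_{j,B_j}$ is within $C\eta\rho$ of
$$
\bar P=P_0+\sum_jw_j\big[\mathbf 1\{\omega\perp B_j\}G_j\big],
$$
whose density is $1+O(\eta)$. For $L=0$, use $K=P_0=\bar P$ for both mixtures. By (A.1), (A.2) and $w_j\eta R^{-j}=\rho Q^j$,
$$
\Big\|\bar P-P_0-\rho\Big[\sum_{j=1}^Lo_j(U_j-U_{j-1})\Big]\Big\|_*\le C\rho/R .
$$

Now translate the second mixture, and $\bar P$, by $\rho$ in the $x$ direction. For $1$-Lipschitz $f$, the change in $\langle f,\bar P\rangle$ differs from the change in $\langle f,\pi\rangle$ by $O(\eta\rho)$. On each segment,
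$$
\Big|\int_0^1\big(f(x+\rho)-f(x)\big)dx-\rho\big(f(1)-f(0)\big)\Big|\le\rho^2,
\qquad
\Big|f(1)-f(0)-\int_0^1\phi f'\Big|\le\gamma .
$$
So the translation adds $\rho[U_0]$, up to an error of $(\gamma+C\eta)\rho$.

By the second form of (1), the translated mixture is within $(\gamma+C\eta+C/R)\rho$ of $P_\beta+\rho[o_{L+1}U_L]$. Independence gives $\|o_{L+1}U_L\|_{L^1(\pi)}=\int\phi\le1$. Now apply (A.1). ∎

**Lemma A.4 (Separation).** *There are $\kappa\ge(2L+2)(1-2/Q)$ and $C_0$, both depending only on $L$ and $Q$, such that for every $\beta$,*
$$
W_1(P_0,P_\beta)\ge\frac{\kappa-C_0\gamma}{1+2\eta}\,\rho .
$$
*For $L=1$ and $Q=3$, one has $\kappa=64/27>2$.*

*Proof.* Let $d_j(x)=\lfloor QR^jx\rfloor\bmod Q$. These are distinct base-$Q$ digits of $x$. Consider the $2L+1$ events
$$
\omega\cdot\beta_1=0,\quad d_1(x)=g_1,\quad\omega\cdot\beta_2=0,\quad\dots,\quad
d_L(x)=g_L,\quad\omega\cdot\beta_{L+1}=0 .
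$$
Under $\pi$ they are independent, each with probability $1/Q$. Let $N$ be the length of the initial run of events that occur.

Replacing $\phi$ by $1$ and $u$ by its unmollified version turns $\Psi$ into $\sum_{i=0}^N(-Q)^i$. This changes $\Psi$ by at most $C_0\gamma$ in $L^1(\pi)$. Since $\mathbb P(N\ge i)=Q^{-i}$,
$$
\kappa:=\mathbb E\Big[(-1)^N\sum_{i=0}^N(-Q)^i\Big]
=\sum_{i=0}^{2L+1}\mathbb E\big[(-1)^{N-i}\mid N\ge i\big]\ge(2L+2)(1-2/Q).
$$
For $L=1$ and $Q=3$, the sum is $\frac{13}{27}+\frac59+\frac13+1=\frac{64}{27}$.

Define
$$
f(\omega,y,x)=\int_0^x(-1)^{N(\omega,y,x')}\,dx' .
$$
By (A.1), $\langle f,P_\beta-P_0\rangle\ge(\kappa-C_0\gamma)\rho$. It remains to show that $f$ is $(1+2\eta)$-Lipschitz on the support. It is $1$-Lipschitz in $x$, so we compare two points with the same $x$.

If their tags differ, the values differ by at most $2$ and the points are at least $1/\eta$ apart. If their tags and all their phases agree, the values agree.

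Otherwise the tags agree, and there is a first index $j$ at which the phases differ. On each interval $[iR^{-j},(i+1)R^{-j})$, the digits $d_1,\dots,d_{j-1}$ are constant and $(d_j,\dots,d_L)$ is uniform. The integral of $(-1)^N$ over such an interval therefore does not depend on $g_j,\dots,g_L$. Only one incomplete interval contributes to the difference of values, which is at most $2R^{-j}=2\eta\tau_j$. The two points are at least $\tau_j$ apart by Lemma A.1. ∎

**Lemma A.5 (Indistinguishability).** *Let $\eta$ be small enough. As $R\to\infty$, uniformly over $n\le R^{2L+2}$ and $s_1,\dots,s_n\in[0,1]$,*
$$
\mathrm{TV}\Big(\mathbb E_\beta\bigotimes_{t=1}^nP_{\beta,s_t},\ P_0^{\otimes n}\Big)\to0 .
$$

*Proof.* Let $h_\beta=dP_\beta/dP_0-1$, and let $\beta'$ be an independent copy of $\beta$. Since $dP_0/d\pi\ge\frac12$ depends only on the phases and $x$,
$$
h_\beta=\sum_{j=0}^LH_j(g,x)\,(o_j-o_{j+1}),\qquad|H_j|\le C\rho R^j,
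$$
where the $H_j$ do not depend on $\beta$. Moreover,
$$
o_j-o_{j+1}=o_j\big(1-Q\mathbf 1\{\omega\cdot\beta_{j+1}=0\}\big)
$$
involves only the blocks of $\omega$ up to $j+1$, and has mean zero over block $j+1$.

Recall that $\omega$ is independent of $(g,x)$, also under $P_0$. All off-diagonal terms of $\int h_\beta h_{\beta'}\,dP_0$ therefore vanish. The $j$-th diagonal term vanishes unless $\beta_{j+1}$ and $\beta'_{j+1}$ are parallel, because otherwise their products with $\omega$ are independent. Hence
$$
0\le\int h_\beta h_{\beta'}\,dP_0\le C\rho^2\sum_{j=0}^LR^{2j}\,\mathbf 1\{\beta_{j+1}\parallel\beta'_{j+1}\}.
$$
These events are independent, with probabilities at most $Q^{1-R^{2j+2}}$. For small $\eta$,
$$
Cn\rho^2R^{2j}\le C\eta^2R^{2j+2}\le R^{2j+2}.
$$
Thus the $\chi^2$ divergence of the mixture from $P_0^{\otimes n}$ satisfies
$$
1+\chi^2=\mathbb E_{\beta,\beta'}\prod_{t=1}^n\Big(1+s_t^2\!\int h_\beta h_{\beta'}\,dP_0\Big)
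\le\prod_{j=0}^L\Big(1+Q\,(e/Q)^{R^{2j+2}}\Big).
$$
The right side tends to $1$ because $Q\ge3>e$. ∎

**Proposition A.6 (Hard family).** *Suppose $0\le\alpha<\kappa$. There are $c_1,C_1>0$ with the following property. For every $n\ge1$, the construction gives a kernel and laws on $\mathbb B_1$, in dimension $O(n)$, and a number $D\asymp n^{-\theta}$, such that for all $k\ge k_0$:*

1. *For every $\beta$, $W_1(P_0,P_\beta)\ge D$ and $\alpha\big(\mathrm{opt}_k(P_0)+\mathrm{opt}_k(P_\beta)\big)\le(1-2c_1)D$.*
2. *The total variation distance in Lemma A.5 is at most $c_1$.*
3. *$W_2(P_{\beta,s},P_{\beta,s'})\le C_1D\,|s-s'|$.*

*All constants depend only on $\alpha,L,Q$.*

*Proof.* Choose $\gamma$ with $\alpha(1+\gamma)<\kappa-C_0\gamma$. Let $D$ be the lower bound in Lemma A.4. For small enough $\eta$ and large enough $R_0$, Lemmas A.3 and A.4 give item 1 for some $c_1>0$ and all $R\ge R_0$. Enlarge $R_0$ so that Lemma A.5 gives item 2.

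Take the least power $R$ of $Q$ with $R\ge R_0$ and $R^{2L+2}\ge n$. Then $D\asymp R^{-L}\asymp n^{-\theta}$, and the dimension is $O(n)$.

The laws $P_{\beta,s}$ share their $(\omega,y)$-marginal. Their conditional distribution functions in $x$ differ by at most $C\rho|s-s'|$, and their conditional densities are at least $\frac12$. The conditional quantile coupling gives item 3.

Finally, shrink space by a constant of order $\eta^{-4}$. This puts the kernel, the laws and the centers in $\mathbb B_1$, and scales all distances equally. ∎

### A.4 Correcting the Kantorovich Potential

Let $E_1\subset\dots\subset E_L$ be subspaces of $\mathbb R^d$. For a law $\nu$, define
$$
s_l(\nu)=\sup_{v\perp E_l,\ \|v\|\le1}\int(v\cdot x)^2\,d\nu(x).
$$
For a configuration $\mathbf c$, let $\mathbf c^{(l)}$ consist of its weights and the projections of its centers onto $E_l$.

**Lemma A.7 (One-step bound).** *Let $(\mathbf c,q,\nu)$ be jointly random. Assume that $\mathbf c$ takes finitely many values, all with centers in $E_L$, and that $q$ and $\nu$ are laws on a fixed finite subset of $\mathbb B_2$. Put*
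$$
\bar q=\mathbb Eq,\qquad q^{(l)}=\mathbb E[q\mid\mathbf c^{(l)}],\qquad
I_l=\mathbb E\,\mathrm{KL}(q^{(l)}\|\bar q),\qquad\Delta=\mathbb EW_1(q,\nu).
$$
*Then*
$$
\mathbb EW_1(p_{\mathbf c},\bar q)\le(2L-1)\,\mathbb EW_1(p_{\mathbf c},q)+4\sqrt{I_1}
+4L\sum_{l=2}^L\Big(\sqrt{k\,I_l\,\mathbb Es_{l-1}(\nu)}+\Delta\Big).
$$

*Proof.* For each value of $\mathbf c$, choose a $1$-Lipschitz $f$ on $\mathbb R^d$ with $f(0)=0$ and $\langle f,p_{\mathbf c}-\bar q\rangle=W_1(p_{\mathbf c},\bar q)$. Put $f_j=\mathbb E[f\mid\mathbf c^{(j)}]$, so that $f_L=f$.

*Step 1: corrections.* Fix $2\le j\le L$. Let $\mathbf c'$ be a conditionally independent copy of $\mathbf c$ given $\mathbf c^{(j-1)}$. Let $f_j'$ be the corresponding copy of $f_j$, and let $\mathbb E'$ integrate over $\mathbf c'$ only.

For $l\ge j$, let $V_l$ be the span of the projections of the $k$ vectors $c_i-c_i'$ onto $E_l\cap E_{l-1}^\perp$. Let $\Pi_l$ be the orthogonal projection onto $(V_j\oplus\dots\oplus V_l)^\perp$, and let $\Pi_{j-1}$ be the identity. Define
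$$
e_{j,l}=\mathbb E'\big[(f_j-f_j')\circ\Pi_l\big],\qquad j-1\le l\le L .
$$
These functions are $2$-Lipschitz, and $e_{j,j-1}=f_j-f_{j-1}$.

The two configurations have the same weights, and $\Pi_Lc_i=\Pi_Lc_i'$ for every $i$. Hence $\Pi_L$ maps $p_{\mathbf c}$ and $p_{\mathbf c'}$ to the same law. Exchanging $\mathbf c$ and $\mathbf c'$ preserves their joint law and $\Pi_L$, but negates $f_j-f_j'$. Consequently
$$
\mathbb E\langle e_{j,L},p_{\mathbf c}\rangle=0,\qquad\mathbb E\langle e_{j,L},\bar q\rangle=0 .
$$

The function $\tilde f=f-\sum_{j=2}^Le_{j,L}$ is $(2L-1)$-Lipschitz. It follows that
$$
\mathbb EW_1(p_{\mathbf c},\bar q)=\mathbb E\langle\tilde f,p_{\mathbf c}-\bar q\rangle
\le(2L-1)\,\mathbb EW_1(p_{\mathbf c},q)+\mathbb E\langle\tilde f,q-\bar q\rangle . \tag{A.3}
$$

*Step 2: decomposition.* Telescoping gives
$$
\tilde f=f_1+\sum_{2\le j\le l\le L}(e_{j,l-1}-e_{j,l}).
$$
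The function $f_1$ is determined by $\mathbf c^{(1)}$ and is bounded by $2$ on $\mathbb B_2$. By Pinsker's inequality, it contributes at most $4\sqrt{I_1}$ to the last term of (A.3).

Now fix $h=e_{j,l-1}-e_{j,l}$, and let $r(x)=\mathbb E'\|\mathrm{proj}_{V_l}x\|$. Both functions are determined by $\mathbf c^{(l)}$, and $|h|\le2r$. Thus
$$
\mathbb E\langle h,q-\bar q\rangle\le2\,\mathbb E\int r\,d|q^{(l)}-\bar q| . \tag{A.4}
$$
Every possible $r$ is $1$-Lipschitz. It also satisfies $\langle r^2,\nu\rangle\le k\,s_{l-1}(\nu)$ for every law $\nu$, since $V_l\perp E_{l-1}$ and $\dim V_l\le k$.

*Step 3: thin directions.* For $\mu>0$, let
$$
\varphi(z)=\max_{0\le\xi\le1}\big(z\xi-\mu\xi^2/2\big).
$$
This function is $1$-Lipschitz and is at most $z^2/(2\mu)$. For laws $P,P'$ on a finite set, taking $\xi=|P-P'|/(P+P')$ gives
$$
\int r\,d|P-P'|\le\langle\varphi\circ r,P+P'\rangle+\frac\mu2\sum\frac{(P-P')^2}{P+P'}
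\le\langle\varphi\circ r,P+P'\rangle+\mu\,\mathrm{KL}(P\|P').
$$
The last step uses $\sum(P-P')^2/(P+P')\le2\sum(\sqrt P-\sqrt{P'})^2\le2\,\mathrm{KL}(P\|P')$.

For every possible $r$ and every realization of $(q,\nu)$,
$$
\langle\varphi\circ r,q\rangle\le\frac{k\,s_{l-1}(\nu)}{2\mu}+W_1(q,\nu).
$$
The expectation of the right side therefore bounds $\mathbb E\langle\varphi\circ r,q^{(l)}\rangle$. Averaging with $r$ held fixed shows that it also bounds $\langle\varphi\circ r,\bar q\rangle$. So the right side of (A.4) is at most
$$
2\Big(\frac{k\,\mathbb Es_{l-1}(\nu)}{\mu}+2\Delta+\mu I_l\Big).
$$
Optimize over $\mu$, sum over $(j,l)$, and substitute into (A.3). ∎

### A.5 The Bayes Predictor

From here on, $C$ is universal unless stated otherwise.

**Lemma A.8 (Second moments).** *Let $Y_1,\dots,Y_m\in\mathbb B_2$ be adapted, and let $\Sigma_s=\mathbb E[Y_sY_s^\top\mid\mathcal F_{s-1}]$. There is a random $\zeta\ge0$ with $\mathbb E\zeta\le C\log(2m)$ and*
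$$
\sum_s\Sigma_s\preceq2\sum_sY_sY_s^\top+\zeta I .
$$

*Proof.* By rescaling, assume $\|Y_s\|\le1$. Put $Z_s=\frac14\Sigma_s-\frac12Y_sY_s^\top$ and $M=\sum_sZ_s$. Conditionally on $\mathcal F_{s-1}$, we have $\mathbb EZ_s=-\frac14\Sigma_s$ and $\mathbb EZ_s^2\preceq\frac14\Sigma_s$. Since $\|Z_s\|\le1$, we have $e^{Z_s}\preceq I+Z_s+Z_s^2$. Hence $\mathbb E[e^{Z_s}\mid\mathcal F_{s-1}]\preceq I$.

Golden–Thompson and induction give $\mathbb E\operatorname{tr}e^M\le d$. As $-\operatorname{tr}M\le m/2$,
$$
\mathbb E\operatorname{tr}(e^M-I-M)\le m/2 .
$$
The function $e^z-1-z$ is nonnegative and convex. Jensen's inequality therefore gives $\mathbb E\lambda_{\max}(M)_+\le C\log(2m)$. Take $\zeta=4\lambda_{\max}(M)_+$. ∎

Fix a finite $1/T$-net $\mathcal X\subset\mathbb B_2$, and round $\tilde x_t$ to $Y_t\in\mathcal X$. Define
$$
q_t=\mathrm{Law}(Y_t\mid\mathcal F_{t-1}),\qquad
\bar q_t=\mathrm{Law}(Y_t\mid Y_1,\dots,Y_{t-1}),
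$$
$$
\mathsf V=\mathbb E\sum_{t=2}^TW_1(p_{t-1}^*,p_t^*),\qquad
\mathsf C=\mathbb E\sum_{t=1}^T\|\tilde x_t-x_t\| .
$$
Coupling $Y_t$ with $x_t$ shows that
$$
\sum_t\mathbb EW_1(q_t,p_t^*)\le\mathsf C+1 . \tag{A.5}
$$

**Proposition A.9 (Known environment).** *For every environment, every $L\ge1$ and every power of two $n\le T$,*
$$
\sum_t\mathbb EW_1(\bar q_t,p_t^*)\le2L\,\mathbb E\,\mathrm{OPT}_k
+CL^2\log T\,\big(kTn^{-\theta}+n\mathsf V+\mathsf C\big).
$$

*Proof.* The first round costs at most $4$. Divide the other rounds into segments $J=(t_0,t_0+m]\cap[1,T]$, where $t_0=1,2,4,\dots,n,2n,3n,\dots$ and $m=\min(t_0,n)$. Fix a segment and let $J^-=(t_0-m,t_0]$.

*Step 1: subspaces.* Put
$$
\nu=\frac1m\sum_{s\in J^-}q_s,\qquad
\hat\Sigma=\frac1m\sum_{s\in J^-}Y_sY_s^\top+\int zz^\top dK(z).
$$
Let $E_l$ be spanned by the leading $\min\{d,\lceil m^{l/(L+1)}\rceil\}$ eigenvectors of $\hat\Sigma$. These subspaces are determined by $Y_1,\dots,Y_{t_0}$. Since $\operatorname{tr}\hat\Sigma\le5$, Lemma A.8 gives
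$$
s_l(K)\le5m^{-l/(L+1)},\qquad\mathbb Es_l(\nu)\le Cm^{-l/(L+1)}\log T . \tag{A.6}
$$

*Step 2: comparator.* Take a configuration $\mathbf c^*$ that is optimal for $\nu$, and project its centers onto $E_L$ to obtain $\mathbf c^\circ$. Let $\Pi$ project onto the orthogonal complement of the vectors $c_i^*-c_i^\circ$.

The map $\Pi$ sends $p_{\mathbf c^*}$ and $p_{\mathbf c^\circ}$ to the same law, and it does not increase $W_1$. It moves $p_{\mathbf c^\circ}$ by at most $\sqrt{ks_L(K)}$ and moves $\nu$ by at most $\sqrt{ks_L(\nu)}$. Hence
$$
W_1(p_{\mathbf c^\circ},\nu)\le\mathrm{opt}_k(\nu)+\sqrt{ks_L(K)}+\sqrt{ks_L(\nu)} .
$$

Round the eigenvector coordinates of the centers toward zero to multiples of $m^{-2}$. Round the weights to multiples of $1/m$, preserving their sum. This costs $O(k/m)$. In the equal-weight family, leave the weights unchanged, since they have at most $2^k$ possible values.

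Let $\mathbf c$ be the configuration on this grid that best approximates $\nu$. It is $\mathcal F_{t_0}$-measurable, and (A.6) gives
$$
\mathbb EW_1(p_{\mathbf c},\nu)\le\mathbb E\,\mathrm{opt}_k(\nu)+Ckm^{-\theta}\log T . \tag{A.7}
$$
Given $Y_1,\dots,Y_{t_0}$, the entropy of $\mathbf c^{(l)}$ is at most $Ckm^{l/(L+1)}\log T$.

*Step 3: information.* For $t\in J$, apply Lemma A.7 to $(\mathbf c,q_t,\nu)$, conditionally on $Y_1,\dots,Y_{t-1}$. Write $I_{l,t}$ for the resulting value of $I_l$.

Since $\mathbf c$ is $\mathcal F_{t-1}$-measurable, $\mathbb EI_{l,t}$ is the conditional mutual information $I(\mathbf c^{(l)};Y_t\mid Y_1,\dots,Y_{t-1})$. The chain rule gives
$$
\sum_{t\in J}\mathbb EI_{l,t}\le Ckm^{l/(L+1)}\log T .
$$
By Cauchy–Schwarz and (A.6), each square-root term of Lemma A.7 has expected sum over $J$ at most
$$
Ck\log T\,\sqrt{m^{1+1/(L+1)}}=Ckm^{1-\theta}\log T .
$$
Combine this with (A.7), the triangle inequality, and $\mathrm{opt}_k(\nu)\le\mathrm{opt}_k(p_t^*)+W_1(\nu,p_t^*)$. We obtain
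$$
\sum_{t\in J}\mathbb E\big[W_1(\bar q_t,p_t^*)-2L\,\mathrm{opt}_k(p_t^*)\big]
\le CL^2\Big(km^{1-\theta}\log T+\sum_{t\in J}\mathbb E\big[W_1(\nu,p_t^*)+W_1(q_t,p_t^*)\big]\Big).
$$

*Step 4: summation.* Convexity of $W_1$ gives
$$
\sum_{t\in J}W_1(\nu,p_t^*)\le\sum_{s\in J^-}W_1(q_s,p_s^*)
+m\sum_{s:\ s-1,\,s\in J^-\cup J}W_1(p_{s-1}^*,p_s^*).
$$
Each round belongs to $O(\log T)$ of the sets $J^-\cup J$. Also $m\le n$, and the sum of $m^{1-\theta}$ over segments is at most $CTn^{-\theta}$. Sum over segments and apply (A.5). ∎

### A.6 Proofs of the Theorems and Corollaries

**Proof of Theorem 1.** Choose $Q$ so that $\kappa>\alpha$ in Lemma A.4. Constants in this proof may depend on $\alpha,L,Q$. It suffices to prove a lower bound for each of the three terms of $\Phi_L$.

*One block.* Consider a block no longer than the sample size in Proposition A.6, and fix numbers $s_t\in[0,1]$. Independently of earlier blocks, toss a fair coin and draw $\beta$. According to the coin, use $p_t^*=P_0$ or $p_t^*=P_{\beta,s_t}$ throughout the block. Use no corruption.

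At a round with $s_t=1$, let $X=\min\{D,W_1(\hat p_t,P_0)\}$. The loss is at least $X$ under the null and at least $D-X$ under the alternative. By item 2 of the proposition, the two expectations of $X$ differ by at most $c_1D$. Item 1 then gives
$$
\mathbb E\big[W_1(\hat p_t,p_t^*)-\alpha\,\mathrm{opt}_k(p_t^*)\big]
\ge\tfrac12\big((1-c_1)D-(1-2c_1)D\big)=\tfrac12c_1D . \tag{A.8}
$$
At every other round, items 1 and 3 bound the left side below by $-(1+\alpha C_1)D$.

*Static term.* Use one block of length $T$ with $s_t\equiv1$. There is no drift, and (A.8) gives a lower bound of order $T^{1-\theta}$.

*Drift term.* Assume $A>0$. For $n\le T$, divide the horizon into blocks with lengths in $[n,2n]$, and apply Proposition A.6 with sample size $2n$. In each block, let $s_t$ rise linearly from $0$ to $1$ over the first $\lceil\varepsilon n\rceil$ steps. Keep it at $1$, and return it linearly to $0$ over the last $\lceil\varepsilon n\rceil$ steps.

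For a small constant $\varepsilon$ and $n\ge1/\varepsilon$, the rounds with $s_t=1$ dominate. The total expected excess is then at least of order $Tn^{-\theta}$. By item 3, the total drift is at most
$$
\frac Tn\cdot\frac{2C_1^2D^2}{\varepsilon n}=O\big(Tn^{-2-2\theta}\big).
$$
This is at most $A$ for $n=\lceil C_2(T/A)^{1/(2+2\theta)}\rceil$ with $C_2$ large. If this $n$ is at most $T$, we obtain the second term of $\Phi_L$. Otherwise that term is $O(T^{1-\theta})$ and is already covered.

*Corruption term.* Let $K$ be the point mass at $0\in\mathbb R$. Let the true law be the point mass at $0$ or at $\delta$, each with probability $\frac12$. In the second case, move the first $\Lambda$ observations to $0$. Then $\mathrm{OPT}_k=0$ and $\mathbb E\mathcal W_T\ge\delta\Lambda/2$.

*Remaining claims.* The claims about $k_0$ and equal weights follow from Lemmas A.3 and A.4.

For $L=0$ there are no registers, and we can use fewer tags. Take uniform tags $(i,v)\in\{1,\dots,\lceil n^2/c_1\rceil\}\times\mathbb F_Q$, embedded by $\mathrm{enc}$ in dimension $O(\log(2n))$. Set $o_1=Q\mathbf 1\{v=\beta(i)\}$, where the $\beta(i)$ are independent and uniform. Lemmas A.3 and A.4 are unchanged.

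The sampled indices $i$ have the same law under both hypotheses. Given that they are distinct, averaging over $\beta$ gives exactly the null law of the sample. A repeated index has probability at most $c_1$. This replaces Lemma A.5. ∎

**Proof of Theorem 2.** Since all our predictions lie on $\mathbb B_2$, the regret is at most $4T$, and we may assume $L\le T$. Call a triple (environment, $L$, $n$) an *instance*, with $n$ as in Proposition A.9.

Consider predictors that map histories in $\mathcal X$ to laws on $\mathcal X$. They form a compact convex set in a finite-dimensional space. For an instance, define the *excess* of a predictor as its expected regret minus the right side of Proposition A.9, minus $4\sqrt{T\log T}$. The excess is continuous and convex in the predictor.

Take any finitely supported prior on instances, and let $\iota=(L,n)$. Given $\iota$, the prior mixture is itself an environment. Let $\bar q_t^{\,\iota}$ be its Bayes predictor. The right side of Proposition A.9 is affine in the environment, so these predictors satisfy the prior average of that bound.

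Let $\bar q_t$ be the Bayes predictor that is not told $\iota$. Since $\iota$ takes at most $T^2$ values, Pinsker's inequality and the chain rule give
$$
\sum_t\mathbb EW_1(\bar q_t,\bar q_t^{\,\iota})\le4\sqrt{T\log T}.
$$
Thus every finitely supported prior admits a predictor whose average excess is at most zero.

By the minimax theorem, every finite set of instances admits one predictor whose excess is at most zero on each of them. By compactness, one predictor has this property on all instances.

Finally, Cauchy–Schwarz gives $\mathsf V\le\sqrt{TA}$, and $\mathsf C\le\delta\Lambda$. Let $n$ be the largest power of two not exceeding $\min\{T,(T/A)^{1/(2+2\theta)}\}$, reading $T/0$ as $\infty$. Then $Tn^{-\theta}+n\mathsf V+\mathsf C\le C\Phi_L$, which proves the theorem. ∎

**Proof of Corollary 3.** We have $2L\le\alpha<2L+2$. Theorem 1 gives the lower bound. Theorem 2 gives the upper bound for $L\ge1$, and the trivial bound $4T$ covers $L=0$.

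For i.i.d. estimation, the argument for (A.8) gives the lower bound. For the upper bound, average the online predictions with $T=n$ and use convexity of $W_1$. ∎

**Proof of Corollary 4.** Take $L=\lceil\log T\rceil$ in Theorem 2. The first term of $\Phi_L$ is $\sqrt T\,T^{1/(2L+2)}=O(\sqrt T)$. For $A>0$, the second term is
$$
T^{5/6}A^{1/6}\,(T/A)^{1/(9L+6)}.
$$
The last factor is bounded when $A\ge T^{-2}$. For smaller $A$, monotonicity in $A$ bounds the whole term by $O(\sqrt T)$. ∎
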